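# A SHORT PROOF OF LOCAL QUADRATIC CONVERGENCE FOR AN INTERIOR POINT METHOD FOR MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raghunathan and Biegler showed that a modified primal-dual interior point method for mathematical programs with complementarity constraints (MPCCs) converges q-quadratically. Their result applies near a strictly complementary primal-dual solution at which MPCC-LICQ, strong stationarity and a second order sufficient condition hold. We give a short, self-contained proof. The step is estimated by forward substitution, in which only diagonal matrices and one nonsingular KKT matrix are inverted. No singular value decomposition or error bound is needed. The proof covers both step modifications proposed for the method. For general modifications we state a size condition that the original proof uses tacitly, and we show by example that it cannot be omitted.

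**Key words.** Interior point method, complementarity constraints, degeneracy, quadratic convergence.

**AMS subject classifications.** 90C30, 90C33, 90C51.

## 1. Introduction.

We study an interior point method for the problem

$$
\begin{array}{ll}
\min\limits_{x,w,y} & f(x,w,y)\\
\text{s.t.} & h(x,w,y)=0\\
& x\ge 0\\
& 0\le w\perp y\ge 0,
\end{array}
\tag{1.1}
$$

where $x\in\mathbb R^n$, $w,y\in\mathbb R^m$, $f$ is real valued and $h$ takes values in $\mathbb R^q$. When (1.1) is written as a nonlinear program (NLP), its active constraint gradients are dependent and its multipliers are not unique. The primal-dual Newton matrix is therefore singular at a solution.

Raghunathan and Biegler [10] combine the relaxation $w_iy_i\le t$ of Scholtes [12] with a perturbation of this matrix. Their main result [10, Theorem 4.5] is local q-quadratic convergence near a strictly complementary solution, under the assumptions recalled in §2. The proof follows Vicente and Wright [13]. It transfers the second order condition to the degenerate NLP, transforms the step equations by a singular value decomposition (SVD), and estimates the resulting blocks. It also invokes the error bound of Hager and Gowda [5], and it refers to [13] for the final convergence argument. We know of no other proof.

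Stabilization by a perturbation of the size of the residual goes back to Wright [14] and Hager [4]. Fischer [2] and Izmailov and Solodov [6] give general analyses of such methods, based on error bounds. For MPCCs, DeMiguel *et al.* [1] and Leyffer *et al.* [7] prove superlinear convergence of different interior methods. More recently, Nurkanović [8] has analyzed SQP with complementarity constrained subproblems, and Pozharskiy *et al.* [9] have built a solver on the scheme of [10].

Our proof uses the fact that the dependence among the constraints is known explicitly. Name the variables so that $w$ vanishes at the solution. To first order, the constraint $w_iy_i+s_i=0$ is then a combination of the bounds on $w_i$ and on the slack $s_i$. Substituting the step equations of these two bounds leaves one scalar equation for the multiplier of that constraint. Its coefficient is at least a constant times the residual, which is exactly what is needed to bound the step. The rest is controlled by the KKT matrix of the tightened NLP of Scheel and Scholtes [11]. Comparing a step for the degenerate NLP with one for a regular NLP is an idea used for SQP by Fletcher *et al.* [3], and our closing induction is the standard one of [2, 13]. The only results taken for granted are Taylor's theorem and the inverse function theorem.

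One hypothesis needs correcting. The conditions that [10] imposes on a general perturbation omit an upper bound that its proof uses, and without this bound the theorem is false (Example 4.6). Both concrete perturbations in [10] satisfy the bound, so the result for the proposed method is unaffected. We prove the theorem with the bound included and with the same threshold on the starting point.

Section 2 contains the assumptions and a lemma on the tightened NLP. The method is recalled in §3 and analyzed in §4, and §5 comments on the scope of the argument.

*Notation.* Norms are Euclidean, although any $\ell_r$ norm would serve. The operations $\min$ and $\max$ act componentwise, and $e$ is a vector of ones. A capital letter such as $W$ denotes the diagonal matrix formed from the corresponding vector. The columns of $\nabla h$ are the gradients of the components of $h$. Index sets used as subscripts select components or partial derivatives.

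## 2. Preliminaries.

Fix a feasible point $\bar z=(\bar x,\bar w,\bar y)$ of (1.1). A variable is *active* if it vanishes at $\bar z$, and a pair $(w_i,y_i)$ is *biactive* if both members are active. Put $\ell:=f+\lambda_h^Th$.

**Definition 2.1 (MPCC-LICQ).** *MPCC-LICQ holds at $\bar z$ if the columns of $\nabla h(\bar z)$ and the unit vectors of the active variables are linearly independent.*

**Definition 2.2 (Strong stationarity).** *The point $\bar z$ is strongly stationary if*
$$\nabla f(\bar z)+\nabla h(\bar z)\bar\lambda_h=(\bar\lambda_x,\bar\lambda_w,\bar\lambda_y),$$
*where the multipliers of inactive variables vanish, $\bar\lambda_x\ge0$, and $\bar\lambda_{w,i},\bar\lambda_{y,i}\ge0$ for biactive pairs.*

**Definition 2.3 (MPCC-SOSC).** *A direction $a\neq0$ is critical if $\nabla h(\bar z)^Ta=0$, its components at active variables are nonnegative, and its components at variables with nonzero multiplier vanish. MPCC-SOSC holds if $a^T\nabla^2\ell(\bar z,\bar\lambda_h)a>0$ for all critical $a$.*

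Our hypotheses on the problem are those of [10].

**Assumptions (A)**

- (A1) $f$ and $h$ have locally Lipschitz second derivatives.
- (A2) $\bar z$ is strongly stationary and satisfies MPCC-LICQ and MPCC-SOSC.
- (A3) The multipliers of the active components of $x$, and of both members of each biactive pair, are positive.

With slacks $s\in\mathbb R^m$ and $z:=(x,w,y,s)$, the relaxed problem is

$$
\min f\quad\text{s.t.}\quad c(z;t):=\begin{bmatrix}h(x,w,y)\\ Wy+s-te\end{bmatrix}=0,\qquad z\ge0 .
\tag{2.1}
$$

Its Lagrangian is $\mathcal L:=f+\lambda_c^Tc-\lambda_z^Tz$, where $\lambda_c=(\lambda_h,\lambda_{cc})$ and $\lambda_z=(\lambda_x,\lambda_w,\lambda_y,\lambda_s)$. The derivatives of $\mathcal L$ with respect to $z$ do not depend on $t$. Let

$$z^*:=(\bar z,0),\qquad B:=\{i\mid z_i^*>0\},\qquad N:=\{i\mid z_i^*=0\},$$

and abbreviate $\lambda_{z,B},\lambda_{z,N}$ to $\lambda_B,\lambda_N$. For $t=0$, the set of multipliers $\lambda=(\lambda_c,\lambda_z)$ at $z^*$ is

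$$\mathcal S_\lambda:=\{\lambda\mid\nabla_z\mathcal L(z^*,\lambda)=0,\ \lambda_B=0,\ \lambda_N\ge0\}.$$

Neither the assumptions nor the algorithm change if the names $w_i$ and $y_i$ are exchanged. We may therefore assume throughout that

$$\bar w=0,\quad\text{so that all components of } w \text{ and } s \text{ belong to } N. \tag{2.2}$$

Fixing $z_N=0$ gives the tightened NLP. Its KKT map and KKT matrix are

$$
G(z_B,\lambda_h):=\begin{bmatrix}\nabla_B\ell\\ h\end{bmatrix}_{z_N=0},\qquad
K(z,\lambda_h):=\begin{bmatrix}\nabla_{BB}\ell&\nabla_Bh\\ \nabla_Bh^T&0\end{bmatrix}.
$$

**Lemma 2.4 (The tightened NLP).** *Under Assumptions (A), $K(z^*,\bar\lambda_h)$ is nonsingular, $(z_B^*,\bar\lambda_h)$ is an isolated zero of $G$, and $\lambda_h=\bar\lambda_h$ for all $\lambda\in\mathcal S_\lambda$.*

*Proof.* By MPCC-LICQ, $\nabla_Bh(z^*)$ has full column rank. Suppose $K(z^*,\bar\lambda_h)(a,b)=0$. Then $\nabla_Bh^Ta=0$, and hence $a^T\nabla_{BB}\ell\,a=0$. If $a$ were nonzero, its extension by zeros would be a critical direction violating MPCC-SOSC. So $a=0$, and then $b=0$.

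Strong stationarity gives $G(z_B^*,\bar\lambda_h)=0$. The Jacobian of $G$ there is $K(z^*,\bar\lambda_h)$, so this zero is isolated by the inverse function theorem. Finally,

$$\nabla_B\mathcal L=\nabla_B\ell-\lambda_B\quad\text{whenever } w=0. \tag{2.3}$$

Thus $\lambda\in\mathcal S_\lambda$ implies $\nabla_Bh(z^*)(\lambda_h-\bar\lambda_h)=0$, that is, $\lambda_h=\bar\lambda_h$. ∎

The remaining equations defining $\mathcal S_\lambda$ now read $\lambda_x=\bar\lambda_x$, $\lambda_w=\bar\lambda_w+\bar Y\lambda_{cc}$, $\lambda_y=\bar\lambda_y$ and $\lambda_s=\lambda_{cc}$. So $\mathcal S_\lambda$ is the set in [10, (2.8)] with $\lambda_s$ appended. By (A3), taking all components of $\lambda_{cc}$ large gives elements with $\lambda_N>0$. This is the only role of (A3).

## 3. Algorithm.

Write $p=(z,\lambda)$, and call $p$ *interior* if $(z,\lambda_z)>0$. The method of [10] measures progress by the residual

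$$
\rho(p):=\big\|\big(\nabla_z\mathcal L(z,\lambda^{\rm HG}),\ h,\ \min(w,y),\ \min(z,\lambda_z)\big)\big\|. \tag{3.1}
$$

Here $\lambda^{\rm HG}$ is obtained from $\lambda$ by setting $\lambda_{z,i}$ to zero unless $\lambda_{z,i}\ge z_i$ and $\lambda_{z,i}>0$. Note that $\rho>0$ at interior points.

The step $d=(dz,d\lambda_c,d\lambda_z)$ solves

$$
\begin{bmatrix}\nabla_{zz}\mathcal L&\nabla_zc&-I\\ \nabla_zc^T&0&0\\ \tilde\Lambda_z&0&\tilde Z\end{bmatrix}d
=-\begin{bmatrix}\nabla_z\mathcal L\\ c(z;t)\\ Z\lambda_z-\mu e\end{bmatrix},
\tag{3.2}
$$

where $\tilde z$ and $\tilde\lambda_z$ are perturbations of $z$ and $\lambda_z$. The next iterate is

$$
p^+:=p+\tau\,(P(p+d)-p),\qquad P(z,\lambda):=(\max(z,0),\lambda_c,\max(\lambda_z,0)). \tag{3.3}
$$

For fixed constants $\beta,\zeta>0$, we require of the parameters that

$$
0\le\mu,t\le\beta\rho^2,\qquad 0<\tau<1,\qquad 1-\tau\le\zeta\rho. \tag{3.4}
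$$

This includes the choice $\mu=\mathcal O(\rho^2)$, $t=\chi_t\mu$ of [10]. Of the perturbations we require

$$
\tilde z\ge0,\qquad \|\tilde z-z\|+\|\tilde\lambda_z-\lambda_z\|\le\beta\rho,\qquad \tilde s\ge(\rho/\beta)e. \tag{M}
$$

**Algorithm 1.** Start from an interior point $p^0$. For $k=0,1,\dots$:

1. At $p^k$, choose $\mu,t,\tau,\tilde z,\tilde\lambda_z$ satisfying (3.4) and (M).
2. Solve (3.2), and let $p^{k+1}$ be given by (3.3).

Two perturbations are proposed in [10], the first of which is due to Vicente and Wright [13]. With $\eta=\Theta(\rho)$ they are

$$
\text{(i)}\ \ \tilde z=\max(z,\eta e),\ \ \tilde\lambda_z=\max(\lambda_z,\eta e);\qquad
\text{(ii)}\ \ \tilde z=z+\eta\lambda_z,\ \ \tilde\lambda_z=\lambda_z. \tag{3.5}
$$

General perturbations are described in [10] by the following conditions.

- (M1) $\tilde z,\tilde\lambda_z\ge0$.
- (M2) $\tilde\lambda_{z,i}/\tilde z_i=\mathcal O(\rho)$ for $i\in B$, and $\rho=\mathcal O(\tilde z_i/\tilde\lambda_{z,i})$ for $i\in N$.
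- (M3) $\tilde z_B-z_B=\mathcal O(\rho)$ and $\tilde\lambda_N-\lambda_N=\mathcal O(\rho)$.

The estimates (4.16) and (4.25) of [10] also use the following unstated condition, which both rules in (3.5) satisfy.

- (M4) $\tilde z_N=\mathcal O(\rho)$.

Lemma 4.2 shows that (M) covers all of these cases.

## 4. Local convergence.

Let Assumptions (A) hold throughout this section. Fix $\lambda^*\in\mathcal S_\lambda$ and $\gamma>0$, put $p^*:=(z^*,\lambda^*)$, and define, as in [10],

$$\mathcal N_\gamma(\epsilon):=\{p\mid\|p-p^*\|\le\epsilon,\ \lambda_N\ge\gamma e\}.$$

We always take $\epsilon$ sufficiently small, and we reduce it finitely many times. Constants in $\mathcal O(\cdot)$ may depend on the problem and on $\lambda^*,\gamma,\beta,\zeta$. They do not depend on $\epsilon$, on the point, or on the choices made in the algorithm.

We first replace $\rho$ by the smooth residual

$$F(p):=(\nabla_z\mathcal L(z,\lambda),\ h,\ z_N,\ \lambda_B).$$

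It vanishes at $p^*$ and has a locally Lipschitz derivative.

**Lemma 4.1 (Equivalent residuals).** *At every interior point, $\rho(p)=\mathcal O(\|F(p)\|)$. At interior points of $\mathcal N_\gamma(\epsilon)$, also $F(p)=\mathcal O(\rho(p))$.*

*Proof.* Each component of $\lambda_z-\lambda_z^{\rm HG}$ is either $0$ or $\min(z_i,\lambda_{z,i})$. Hence the gradients appearing in $\rho$ and $F$ differ by at most $\|\min(z,\lambda_z)\|$. The first claim follows, because $0\le\min(w,y)\le w$ and $0\le\min(z,\lambda_z)\le(z_N,\lambda_B)$. If $\epsilon\le\gamma$ and $2\epsilon\le z_i^*$ for all $i\in B$, then $\min(z,\lambda_z)=(z_N,\lambda_B)$ on $\mathcal N_\gamma(\epsilon)$. This gives the second claim. ∎

At interior points of $\mathcal N_\gamma(\epsilon)$ we therefore have

$$\nabla_z\mathcal L,\ h,\ z_N,\ \lambda_B=\mathcal O(\rho),\qquad \rho=\mathcal O(\epsilon). \tag{4.1}$$

**Lemma 4.2 (Admissible perturbations).** *At interior points of $\mathcal N_\gamma(\epsilon)$, condition (M) holds, with a suitable $\beta$, for both rules in (3.5) and for every perturbation satisfying (M1)–(M4).*

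*Proof.* Both rules give $\tilde z\ge0$, change $(z,\lambda_z)$ by $\mathcal O(\eta)$, and give $\tilde s\ge\min(1,\gamma)\eta e$.

Now assume (M1)–(M4). For $i\in B$, (M3) bounds $\tilde z_i$, so $\tilde\lambda_{z,i}=\mathcal O(\rho)$ by (M2). Together with (M3), (M4) and (4.1), this gives the middle inequality in (M). For $i\in N$, (M3) gives $\tilde\lambda_{z,i}\ge\gamma/2$, so $\rho=\mathcal O(\tilde z_i)$ by (M2). ∎

The next lemma is the core of the proof.

**Lemma 4.3 (Bound on the step).** *Suppose (3.4) and (M) hold. There is a constant $\kappa_1>0$ such that, at every interior point of $\mathcal N_\gamma(\epsilon)$, the matrix in (3.2) is nonsingular and*

$$\|d\|\le\kappa_1\rho. \tag{4.2}$$

*Moreover,*

$$z_N+dz_N=\mathcal O(\rho^2),\qquad \lambda_B+d\lambda_B=\mathcal O(\rho^2). \tag{4.3}$$

*Proof.* To obtain nonsingularity and the bound together, multiply the right hand side of (3.2) by $\theta\in\{0,1\}$, and let $d$ be any solution. Written out, the equations are

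$$\nabla_{zz}\mathcal L\,dz+\nabla_zh\,d\lambda_h+\nabla_z(Wy+s)\,d\lambda_{cc}-d\lambda_z=-\theta\nabla_z\mathcal L, \tag{4.4a}$$

$$\nabla_zh^Tdz=-\theta h, \tag{4.4b}$$

$$Y(dw+\theta w)+(ds+\theta s)=\theta te-W\,dy, \tag{4.4c}$$

$$\tilde\Lambda_z\,dz+\tilde Z\,d\lambda_z=\theta(\mu e-Z\lambda_z). \tag{4.4d}$$

Put $E:=\rho(\theta+\|d\|)$. We show in three steps that $d=\mathcal O(E)$.

*(A) The bounds.* By (M) and (4.1), the entries of $\tilde\lambda_N$ and $\tilde z_B$ lie between two positive constants, while $\tilde z_N$ and $\tilde\lambda_B$ are $\mathcal O(\rho)$. Rearrange (4.4d) as

$$
\begin{aligned}
\tilde\lambda_{z,i}(dz_i+\theta z_i)&=-\tilde z_i\,d\lambda_{z,i}+\theta\big(\mu+(\tilde\lambda_{z,i}-\lambda_{z,i})z_i\big), && i\in N,\\
\tilde z_i(d\lambda_{z,i}+\theta\lambda_{z,i})&=-\tilde\lambda_{z,i}\,dz_i+\theta\big(\mu+(\tilde z_i-z_i)\lambda_{z,i}\big), && i\in B.
\end{aligned}
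$$

The last term in each line is $\mathcal O(\theta\rho^2)$. With the nonnegative diagonal matrix $D:=\tilde\Lambda_N^{-1}\tilde Z_N=\mathcal O(\rho)$, we obtain

$$
dz_N+\theta z_N=-D\,d\lambda_N+\mathcal O(\theta\rho^2),\qquad
d\lambda_B+\theta\lambda_B=\mathcal O(\rho\|d\|+\theta\rho^2). \tag{4.5}
$$

In particular, $dz_N$ and $d\lambda_B$ are $\mathcal O(E)$.

*(B) The tightened NLP.* By (2.2), the products $w_iy_i$ contribute nothing to $\nabla_{BB}\mathcal L$, so $\nabla_{BB}\mathcal L=\nabla_{BB}\ell$. The step $d\lambda_{cc}$ enters the $B$ rows of (4.4a) only through the terms $w_i\,d\lambda_{cc,i}=\mathcal O(\rho\|d\|)$. By (4.1) and step (A), these rows and (4.4b) therefore give

$$K(z,\lambda_h)\begin{bmatrix}dz_B\\ d\lambda_h\end{bmatrix}=\mathcal O(E).$$

By Lemma 2.4 and continuity, $K(z,\lambda_h)^{-1}$ exists and is uniformly bounded on $\mathcal N_\gamma(\epsilon)$. Hence all of $dz$, and $d\lambda_h$, are $\mathcal O(E)$.

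*(C) The complementarity constraints.* The $w$ and $s$ rows of (4.4a) now read

$$d\lambda_w=Y\,d\lambda_{cc}+\mathcal O(E),\qquad d\lambda_s=d\lambda_{cc}+\mathcal O(E).$$

Let $D_w$ and $D_s$ be the corresponding blocks of $D$. By (4.5), the left side of (4.4c) equals

$$-YD_w\,d\lambda_w-D_s\,d\lambda_s+\mathcal O(\theta\rho^2)=-(Y^2D_w+D_s)\,d\lambda_{cc}+\mathcal O(\rho E).$$

The right side of (4.4c) is $\mathcal O(\rho E)$, since $t=\mathcal O(\rho^2)$, $w=\mathcal O(\rho)$ and $dy=\mathcal O(E)$. Thus

$$(Y^2D_w+D_s)\,d\lambda_{cc}=\mathcal O(\rho E). \tag{4.6}$$

This matrix is diagonal. Its $i$th entry is at least $\tilde s_i/\tilde\lambda_{s,i}$, which by (M) is at least a positive constant times $\rho$. So $d\lambda_{cc}=\mathcal O(E)$, and (4.4a) then gives $d\lambda_z=\mathcal O(E)$.

We have shown that $\|d\|\le C\rho(\theta+\|d\|)$ for a constant $C$. Take $\epsilon$ so small that $C\rho\le1/2$. Then $\|d\|\le2C\theta\rho$. For $\theta=0$ this says that the matrix is nonsingular. For $\theta=1$ it is (4.2), and (4.3) follows from (4.5). ∎

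**Lemma 4.4 (Bound on the new residual).** *Suppose (3.4) and (M) hold. There is a constant $\kappa_3>0$ such that, for every interior $p\in\mathcal N_\gamma(\epsilon)$, the point $p^+$ is interior, $\|p^+-p\|\le\|d\|$, and*

$$\rho(p^+)\le\kappa_3\,\rho(p)^2. \tag{4.7}$$

*Proof.* The point $p^+=(1-\tau)p+\tau P(p+d)$ is interior because $0<\tau<1$. Since $P$ is nonexpansive and fixes $p$, we have $\|p^+-p\|\le\|d\|$.

By (4.1) and (4.2), the components $z_B+dz_B$ and $\lambda_N+d\lambda_N$ are positive for small $\epsilon$. So $P$ can change only the components listed in (4.3), and it changes them by $\mathcal O(\rho^2)$. As $(1-\tau)d=\mathcal O(\rho^2)$, it follows that $p^+-p=d+\mathcal O(\rho^2)$. Taylor's theorem, (4.4a) and (4.4b) with $\theta=1$, and (4.3) now give

$$F(p^+)=F(p)+F'(p)d+\mathcal O(\rho^2)=(0,\,0,\,z_N+dz_N,\,\lambda_B+d\lambda_B)+\mathcal O(\rho^2)=\mathcal O(\rho^2).$$

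The first claim of Lemma 4.1 yields (4.7). ∎

**Theorem 4.5 (Quadratic convergence).** *Suppose Assumptions (A) hold, and let $\lambda^*\in\mathcal S_\lambda$ and $\gamma,\beta,\zeta>0$ be given. Let $\epsilon>0$ be sufficiently small, and let $\kappa_1,\kappa_3$ be any constants for which Lemmas 4.3 and 4.4 hold on $\mathcal N_\gamma(\epsilon)$. If $p^0\in\mathcal N_{2\gamma}(\epsilon/2)$ is interior and*

$$\rho(p^0)\le\min\left\{\frac1{2\kappa_3},\ \frac{\epsilon}{4\kappa_1},\ \frac{\gamma}{2\kappa_1}\right\},$$

*then Algorithm 1 is well defined, its iterates stay in $\mathcal N_\gamma(\epsilon)$, and they converge q-quadratically to a point $(z^*,\lambda^{**})$ with $\lambda^{**}\in\mathcal S_\lambda$. In particular, this holds for both rules in (3.5) and for every perturbation satisfying (M1)–(M4).*

*Proof.* Write $\rho_k:=\rho(p^k)$, and suppose that $p^0,\dots,p^k$ are interior points of $\mathcal N_\gamma(\epsilon)$. Then $p^{k+1}$ is defined and interior. From (4.7) and $\kappa_3\rho_0\le1/2$ we get $\rho_{j+1}\le\rho_j/2$ for $j\le k$. Hence

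$$\|p^{k+1}-p^0\|\le\kappa_1\sum_{j\le k}\rho_j\le2\kappa_1\rho_0\le\min(\epsilon/2,\gamma),$$

so $p^{k+1}\in\mathcal N_\gamma(\epsilon)$. By induction, all iterates lie in this closed set. The same geometric series shows that they converge to some $p^{**}=(z^{**},\lambda^{**})\in\mathcal N_\gamma(\epsilon)$, with

$$\|p^k-p^{**}\|\le2\kappa_1\rho_k .$$

Since $\rho_k\to0$, Lemma 4.1 gives $F(p^{**})=0$. Thus $z_N^{**}=0$ and $\lambda_B^{**}=0$, and (2.3) gives $G(z_B^{**},\lambda_h^{**})=0$. For small $\epsilon$, Lemma 2.4 forces $z^{**}=z^*$. As $\lambda_N^{**}\ge\gamma e$, we conclude that $\lambda^{**}\in\mathcal S_\lambda$.

Finally, $\rho_k=\mathcal O(\|F(p^k)-F(p^{**})\|)=\mathcal O(\|p^k-p^{**}\|)$, and therefore

$$\|p^{k+1}-p^{**}\|\le2\kappa_1\rho_{k+1}\le2\kappa_1\kappa_3\rho_k^2=\mathcal O(\|p^k-p^{**}\|^2).$$

The last assertion of the theorem follows from Lemma 4.2. ∎

It remains to show that conditions (M1)–(M3) alone are not enough.

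**Example 4.6 (Condition (M4) cannot be omitted).** Take $n=m=1$, no equality constraints, and $f=x+\frac12x^2+w+y$. The origin satisfies Assumptions (A), with $\bar\lambda_x=\bar\lambda_w=\bar\lambda_y=1$ and no critical directions. Let $\lambda^*=e$ and $\gamma=1/4$. Use rule (ii) of (3.5), except that $\tilde x=1$. Then (M1)–(M3) hold, but (M4) fails.

The two rows of (3.2) belonging to $x$ decouple from the others:

$$dx-d\lambda_x=-(1+x-\lambda_x),\qquad \lambda_x\,dx+d\lambda_x=\mu-x\lambda_x.$$

With $a:=\lambda_x-1$, they give $a+d\lambda_x=(a+\mu)/(2+a)$. So $0<a\le1$ implies $a^+\ge a/3$. Every element of $\mathcal S_\lambda$ has $\lambda_x=1$. Consequently, if $\lambda_x^0>1$ and the iterates stay in $\mathcal N_\gamma(\epsilon)$ with $\epsilon\le1$, their distance from the solution set is at least $3^{-k}(\lambda_x^0-1)$. Convergence cannot be superlinear, however close to $p^*$ the method starts.

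## 5. Conclusions.

The local convergence theorem of [10] rests on two facts: the KKT matrix of the tightened NLP is nonsingular, and the diagonal matrix in (4.6) is bounded below by a multiple of the residual. The distance to the multiplier set never has to be estimated, because the step is bounded directly by the residual. The proof also shows that a lower bound on the perturbed variables is needed only for the slacks, and that $\mu$ and $t$ need not be proportional once the iterates are in the neighborhood.

Like the original theorem, the result assumes a starting point in $\mathcal N_{2\gamma}(\epsilon/2)$ and does not address how such a point is reached. The argument uses MPCC-LICQ through Lemma 2.4, so it does not cover the extension to MPCC-MFCQ mentioned without proof in [10].
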